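# Targeting a survival curve at too many time-points: a phase transition and an optimal transport limit

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step targeted maximum likelihood estimation of a survival curve updates an initial hazard estimator until the efficient influence curve equations hold at $k$ time-points. Existing theory requires $k$ to be large enough. We ask whether it can be too large. We study the maximum likelihood fit in the universal least favorable model of the multiplicative hazard fluctuation, on an equally spaced grid with $k\to\infty$ at most polynomially in $n$. The initial estimators are consistent and have bounded sectional variation. The weights converge at a polynomial rate and depend on the covariates. We show that the fitted conditional survival function is consistent if and only if $k/n\to0$. If $k/n\to\gamma\in(0,\infty)$, it has a distorted limit, which we identify. If $k/n\to\infty$, the fit approaches the solutions of an optimal transport problem that does not involve the initial hazard. For known weights and $k/n\to\gamma<\infty$, we derive the influence function and excess variance of every exact solution whose coefficients are bounded above by $o(\log n)$. Moving the weights into the loss function removes the distortion.

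**Keywords:** Targeted maximum likelihood estimation, survival analysis, universal least favorable submodel, incidental parameters, optimal transport, efficient estimation

## 1 Introduction

Targeted maximum likelihood estimation (van der Laan and Rubin, 2006) corrects a flexible initial fit so that its plug-in estimator solves the efficient influence curve equation. For event times in continuous time, Rytgaard, Eriksson and van der Laan (2021) use the fluctuation $\lambda\mapsto\lambda\exp(\varepsilon wh)$. The clever weight $w$ is an inverse probability of being treated and uncensored, and the clever covariate $h$ is a ratio of survival probabilities. Their Appendix D follows this fluctuation in infinitesimal steps, which gives a universal least favorable submodel (van der Laan and Gruber, 2016).

To estimate a whole curve, one targets many time-points together. Cai and van der Laan (2020) do so in discrete time, and Rytgaard and van der Laan (2021) in continuous time. The latter show, under regularity conditions, that a grid slightly finer than $n^{-1/3}$ suffices. They obtain weak convergence from conditions that include consistency of the *targeted* fit, and they place no upper limit on the number of time-points. In continuous time the grid can be refined without end. We therefore ask what the targeting step does to a good initial estimator as the grid is refined.

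The answer changes when the number $k$ of time-points reaches the order of the sample size $n$. Each fluctuation coefficient is then determined by a few events, as in the problem of Neyman and Scott (1948). Its noise is raised to a power $w$ that differs between subjects, so it does not average out. Under the assumptions of Section 2, Theorem 1 identifies the resulting limit of the maximum likelihood fit. For $k/n\to\infty$, events are assigned to subjects so as to minimize the probability that they would be observed. Theorem 2 gives the loss of efficiency when $k$ is proportional to $n$ and the weights are known. An example shows that double robustness can also fail.

A familiar alternative is to use $w$ as a weight in the loss function (Robins et al., 2007). Xu, Gruber and van der Laan (2026) compare the two choices under practical positivity violations. Theorem 3 shows that on fine grids they differ at first order, even with bounded weights and correct initial estimators.

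Two known ideas enter the proofs. We describe the fluctuation model as a family of information projections (Csiszár, 1975), computed by a backward equation of the kind used in Kullback–Leibler control (Todorov, 2009). The passage from entropy minimization to optimal transport parallels the small-noise limits of Mikami (2004) and Léonard (2012), and uses a block approximation as in Carlier et al. (2017). Here no transport cost is built into the model. It arises from the empty intervals of the grid.

## 2 Setting and notation

We observe $n$ independent copies of $O=(L,A,\tilde T,\Delta)\sim P_0$. The covariates $L\in[0,1]^d$ have an arbitrary law $\mu_0$, the treatment $A$ is binary, $\tilde T$ is the follow-up time and $\Delta$ is the event indicator. Time is scaled so that the horizon is $1$. Put
$$N(t)=1\{A=1,\tilde T\le t,\Delta=1\},\qquad Y(t)=1\{A=1,\tilde T>t\}.$$

Let $\pi_0(\ell)=P_0(A=1\mid L=\ell)$. Let $\lambda_0(t\mid\ell)$ and $\lambda_0^c(t\mid\ell)$ be the event and censoring hazards among the treated, and define
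$$G_0(t,\ell)=\pi_0(\ell)\exp\Big(-\int_0^t\lambda_0^c(s\mid\ell)\,ds\Big),\qquad w_0=1/G_0 .$$
The initial estimators are $\hat\lambda,\hat\lambda^c,\hat\pi$, and may use the whole sample. The last two define $G$ and $w=1/G$. We call the weights *covariate dependent* if $w_0(t,L)$ is non-degenerate for some $t\in[0,1]$.

A hazard $\lambda$ has cumulative hazard $\Lambda$, survival function $S$, density $f=\lambda S$ and distribution function $F=1-S$. We regard $F$ as a law on $\mathbb T=[0,1]\cup\{\infty\}$, with mass $S(1)$ at the isolated point $\infty$. The empirical distribution is $\mathbb P_n$, and $\|\cdot\|$ is the norm of $L_2(dt\otimes\mu_0)$.

**Assumption 1 (Variation).** The functions $\log\lambda_0$, $\lambda_0^c\ge0$, $\log\pi_0\le0$ and their estimators are càdlàg, with sectional variation norms bounded by a constant.

That is, each is the distribution function of a signed measure of bounded total mass (Gill, van der Laan and Wellner, 1995). This is the class used by the highly adaptive lasso (van der Laan, 2017). It follows that $1\le w,w_0\le M$ for a constant $M$.

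**Assumption 2 (Weights).** $\|\hat\pi-\pi_0\|+\|\hat\lambda^c-\lambda_0^c\|=O_P(n^{-\beta})$ for some $\beta\in(0,1/2]$.

**Assumption 3 (Initial hazard).** $\|\hat\lambda-\lambda_0\|=o_P(1)$.

The grid is $t_r=r/k$, with intervals $I_r=(t_{r-1},t_r]$. Throughout, $k\to\infty$ and $\log k=O(\log n)$.

## 3 Target of estimation

The target is the curve $\psi_0(t)=E\,F_0(t\mid L)$. Under the usual causal assumptions it is the risk had everyone been treated and no one censored. With the clever covariate $h_t(s)=S(t\mid L)/S(s\mid L)$, define
$$R_t(\lambda,w)=\int_0^t w(s,L)\,h_t(s)\{N(ds)-Y(s)\lambda(s\mid L)\,ds\},\qquad D_t(\lambda,w)=R_t(\lambda,w)+F(t\mid L).$$
The efficient influence function is $D_t(\lambda_0,w_0)-\psi_0(t)$. Targeting seeks a hazard for which
$$\mathbb P_nR_{t_r}(\lambda,w)=0,\qquad r=1,\dots,k,\tag{1}$$
and reports $\hat\psi(t)=\mathbb P_nF(t\mid L)$.

## 4 Targeting algorithm

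### 4.1 Fluctuation model

Let $v=w$ when the weights are placed in the exponent, as in Rytgaard, Eriksson and van der Laan (2021). Let $v=1$ when they are placed in the loss. We identify $\varphi\in[-\infty,\infty)^k$ with the step function equal to $\varphi_r$ on $I_r$, and write $\bar\varphi=\max(0,\varphi_1,\dots,\varphi_k)$.

**Definition 1 (Fluctuation model).** For each $\ell$, define $\lambda^\varphi$ and $U^\varphi$ by
$$\lambda^\varphi=\hat\lambda\exp\{v(\varphi-U^\varphi)\},\qquad \partial_tU^\varphi=(\hat\lambda-\lambda^\varphi)/v,\qquad U^\varphi(1)=0 .\tag{2}$$
The log-likelihood, relative to the initial fit, is
$$\mathcal L_n(\varphi)=\mathbb P_n\int_0^1\frac wv\Big\{\log\frac{\lambda^\varphi}{\hat\lambda}\,dN-Y(\lambda^\varphi-\hat\lambda)\,dt\Big\}.$$

**Lemma 1.** Equation (2) has a unique solution. If $\varphi=\sum_r\varepsilon_r1\{t\le t_r\}$, then at every $\varepsilon\in\mathbb R^k$,
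$$\frac{\partial}{\partial\varepsilon_r}\log\lambda^\varphi(t)=v(t)\,h^\varphi_{t_r}(t)\,1\{t\le t_r\},\qquad \frac{\partial}{\partial\varepsilon_r}\mathcal L_n(\varphi)=\mathbb P_nR_{t_r}(\lambda^\varphi,w).$$

Consider any one-step path that moves $\log\lambda$ in the direction $v\sum_ra_r(u)h_{t_r}1\{t\le t_r\}$. By Lemma 1 and uniqueness for differential equations, this path is (2) with $\varepsilon_r=\int a_r(u)\,du$. So (2) contains the paths of Rytgaard and van der Laan (2021) for every choice of norm. The value $\varphi_r=-\infty$ adds their limits with zero hazard on $I_r$.

### 4.2 Final estimation

**Definition 2 (Targeted fits).** A *maximum likelihood fit* is $\lambda^*=\lambda^{\varphi^*}$ with $\mathcal L_n(\varphi^*)\ge\sup\mathcal L_n-o_P(1)$. A *moderate solution* is a $\lambda^\varphi$ that solves (1) with probability tending to one and has $\bar\varphi=o_P(\log n)$.

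Under Assumptions 1 and 2, exact maximizers exist and solve (1), with probability tending to one (Lemma 3).

## 5 Limit of the targeted estimator

We first describe the local noise. For $\gamma>0$, let $\{L_j\}$ be a Poisson process on $[0,1]^d$ with intensity $\gamma^{-1}G_0(t,\ell)f_0(t\mid\ell)\mu_0(d\ell)$, and put
$$X_t=\gamma\sum_jw_0(t,L_j).$$
Its mean is $\psi_0'(t)$. For $\gamma=0$, put $X_t=\psi_0'(t)$.

**Definition 3 (Distorted hazard).** The hazard $\lambda_\gamma$, with survival function $S_\gamma$, is defined together with a function $y(t,x)\ge0$ and a bounded function $U(t,\ell)$ by
$$
\begin{gathered}
\lambda(t,x\mid\ell)=\lambda_0(t\mid\ell)\{y(t,x)e^{-U(t,\ell)}\}^{w_0(t,\ell)},\qquad \lambda_\gamma(t\mid\ell)=E\,\lambda(t,X_t\mid\ell),\\
\partial_tU=(\lambda_0-\lambda_\gamma)/w_0,\qquad U(1,\ell)=0,\qquad \int S_\gamma(t\mid\ell)\,\lambda(t,x\mid\ell)\,\mu_0(d\ell)=x .
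\end{gathered}\tag{3}
$$

**Theorem 1 (Phase transition).** Suppose Assumptions 1 and 2 hold. Let $v=w$, and let $\lambda^*$ be a maximum likelihood fit.

**(a)** For each $\gamma\in[0,\infty)$, system (3) has exactly one solution, up to null sets. It has $\lambda_\gamma\ne\lambda_0$ if and only if $\gamma>0$ and the weights are covariate dependent. If $k/n\to\gamma$ and Assumption 3 holds, then
$$\mathbb P_n\sup_t|S^*(t\mid L)-S_\gamma(t\mid L)|=o_P(1).\tag{4}$$

**(b)** Let $k/n\to\infty$, and let $\Gamma_n^*=n^{-1}\sum_i\delta_{L_i}\otimes F^*(\cdot\mid L_i)$ be the fitted joint law of covariates and event time. In any metric for weak convergence, the distance from $\Gamma_n^*$ to the set of solutions of
$$\text{minimize }E_\Gamma\big[G_0(T,L)1\{T\le1\}\big]\quad\text{subject to }L\sim\mu_0,\ \ T\sim\psi_0\tag{5}$$
tends to zero in probability. Assumption 3 is not needed.

**(c)** If Assumption 3 holds and the weights are covariate dependent, then $\mathbb P_n\sup_t|S^*-S_0|=o_P(1)$ if and only if $k/n\to0$.

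**Remark 1 (The limit can be deterministic).** Suppose censoring has a positive hazard that does not depend on $L$, and $\pi_0(L)$ has a continuous distribution function $H$. The cost in (5) is then $\pi_0(L)$ times a strictly decreasing function of $T\in\mathbb T$. By Hoeffding's covariance identity, the unique solution is
$$T=\psi_0^{-1}\{H(\pi_0(L))\},\qquad\text{with }T=\infty\text{ if }H(\pi_0(L))>\psi_0(1).$$
In the limit, the fit says that subjects die in the order of their propensity scores. This holds even if $\hat\lambda=\lambda_0$ and the true event time is independent of $L$.

## 6 Efficient estimation

### 6.1 Weights in the exponent

**Theorem 2 (Excess variance).** Suppose Assumptions 1–3 hold, $v=w$, and $k/n\to\gamma\in[0,\infty)$. Then moderate solutions exist, and each satisfies (4). If moreover $w=w_0$, each satisfies
$$\max_r\big|\hat\psi(t_r)-\psi_0(t_r)-(\mathbb P_n-P_0)D_{t_r}(\lambda_\gamma,w_0)\big|=o_P(n^{-1/2}).\tag{6}$$
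The variance of $D_t(\lambda_\gamma,w_0)$ exceeds the efficiency bound by
$$P_0\{D_t(\lambda_\gamma,w_0)-D_t(\lambda_0,w_0)\}^2\ \ge\ E\Big[\frac{1-\pi_0(L)}{\pi_0(L)}\{S_\gamma(t\mid L)-S_0(t\mid L)\}^2\Big].\tag{7}$$

Suppose the weights are known and covariate dependent, and $\pi_0(L)<1$ almost surely. Then the estimator is efficient for $\gamma=0$. For every $\gamma\in(0,\infty)$, it is inefficient on an interval of time-points.

### 6.2 Weights in the loss function

**Theorem 3 (No distortion).** Suppose Assumptions 1–3 hold and $v=1$. Every maximum likelihood fit satisfies $\mathbb P_n\sup_t|S^*-S_0|=o_P(1)$, whatever the behavior of $k/n$. If $k/n\to\gamma<\infty$ and $w=w_0$, moderate solutions exist and satisfy (6) with $\lambda_0$ in place of $\lambda_\gamma$.

Both versions solve the same equations (1). The distortion is therefore caused by the fluctuation used to solve them.

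## 7 An example with two strata

Let $L$ take two equally likely values, labelled 1 and 2, with propensity scores $\pi_1,\pi_2$ and no censoring. Both strata have the same constant hazard, with risk $\psi=\psi_0(1)$. Start from the truth, $\hat\lambda=\lambda_0$. Use fixed working weights $w_1>w_2\ge1$ in the exponent, and let $k/n\to\infty$. Put $a_\ell=w_\ell\pi_\ell/2$, and assume $(a_1+a_2)\psi<\min(a_1,a_2)$.

Here (2) gives $f^\varphi=f_0e^{w_\ell\varphi}/c_\ell$ and $S^\varphi(1)=(1-\psi)/c_\ell$, for normalizing constants $c_\ell$. By (A.3), equations (1) read
$$\sum_\ell a_{\ell n}F^\varphi(I_r\mid\ell)=\mathbb P_n\int_{I_r}w\,dN,\qquad a_{\ell n}=w_\ell\,\mathbb P_n(A=1,L=\ell)\to a_\ell .$$
A solution exists once one treated subject survives. This follows from the argument for $\varphi^\circ$ in Lemma 3, with the strata weighted by $a_{\ell n}$.

Summing over $r$ shows that $S^\varphi(1\mid\ell)$ stays away from zero, so $c_\ell$ is bounded above and below. Empty intervals receive no mass. On the others the right side is at least $1/n$, so $\varphi_r\to\infty$ uniformly. Hence
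$$F^\varphi(I_r\mid2)/F^\varphi(I_r\mid1)\le Ce^{-(w_1-w_2)\varphi_r}\to0 .$$
Every solution therefore satisfies, in probability,
$$F^\varphi(1\mid2)\to0,\qquad F^\varphi(1\mid1)\to\psi\,\frac{a_1+a_2}{a_1},\qquad \hat\psi(1)\to\psi\,\frac{a_1+a_2}{2a_1}.$$

*Double robustness fails.* Take $\pi_1=\pi_2=1/2$, $(w_1,w_2)=(3,2)$ and $\psi<2/5$. The initial plug-in estimator equals $\psi$ exactly. The targeted estimator converges to $5\psi/6$.

*With correct weights, the gain from the outcome model is lost.* Take $w_\ell=1/\pi_\ell$ and $\psi<1/2$. Then $\hat\psi(1)=\mathbb P_n\{wN(1)-(Aw-1)F^\varphi(1\mid L)\}$, and the fitted risks tend to $(2\psi,0)$. The asymptotic variance is
$$\psi(1-\psi)E(1/\pi_L)+\psi^2E(1/\pi_L-1).$$
The first term is the efficiency bound. The sum is the variance of the unaugmented estimator $\mathbb P_nwN(1)$.

## 8 Concluding remarks

With covariate dependent weights in the exponent, a targeting step that is run to the likelihood maximum should use $k=o(n)$ time-points. This is compatible with the grid required by Rytgaard and van der Laan (2021). Placing the weights in the loss preserves consistency of the fit on finer grids as well.

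Our results concern the fits of Definition 2. They do not cover a path that is halted when (1) holds up to a tolerance of order $n^{-1/2}/\log n$. Nor do they cover the finite-step iterative algorithm, which need not stay in the model (2). We have not derived the limit distribution of $\hat\psi$ for estimated weights, or for $k/n\to\infty$ outside Section 7.

## Appendix A

### Properties of the fluctuation model

We treat $v\in\{w,1\}$ together, with $v_0\in\{w_0,1\}$ correspondingly. Constants $C$ do not depend on $n,k,\varphi$ or $\ell$. We write TV for total variation in $t$, and set $0\cdot(-\infty)=0$.

**Proof of Lemma 1.** The right side of (2) is locally Lipschitz in $U$. We have $U'\le C$ everywhere, and $U'\ge0$ where $U\ge\bar\varphi$. So the backward solution exists on $[0,1]$ and is unique. Using $U(0)=\int(\lambda^\varphi-\hat\lambda)/v$, we obtain
$$-C\le U\le\bar\varphi,\qquad \sup U+\mathrm{TV}(U)+\Lambda^\varphi(1)\le C\{1+U(0)^+\}.\tag{A.1}$$

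The derivative $V=\partial U/\partial\varepsilon_r$ solves $V'=-\lambda^\varphi(1\{t\le t_r\}-V)$ with $V(1)=0$. Hence $V=(1-h^\varphi_{t_r})1\{t\le t_r\}$, which gives both formulas. It also gives $\partial U^\varphi(0)/\partial\varphi_r=F^\varphi(I_r)$. ∎

**An entropy identity.** For fixed $\ell$, put
$$K(\lambda\|\tilde\lambda)=\int_0^1\frac Sv\Big(\lambda\log\frac{\lambda}{\tilde\lambda}-\lambda+\tilde\lambda\Big)dt .$$
This lies between $M^{-1}\mathrm{KL}(F\|\tilde F)$ and $\mathrm{KL}(F\|\tilde F)$. Let $\lambda$ be bounded and vanish where $\varphi=-\infty$. By (2), $K(\lambda\|\hat\lambda)-K(\lambda\|\lambda^\varphi)=\int\{f\varphi+(SU^\varphi)'\}\,dt$. Thus
$$U^\varphi(0)=\int_0^1\varphi f\,dt-K(\lambda\|\hat\lambda)+K(\lambda\|\lambda^\varphi).\tag{A.2}$$

**The likelihood and its score.** Define
$$B(t)=w(t)Y(t)+\int_0^tw\,dN-1,\qquad p_r=\mathbb P_n\int_{I_r}w\,dN,\qquad q_r=\mathbb P_nF^\varphi(I_r\mid L),$$
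with $B(0-)=0$. Then $\mathrm{TV}(B)\le C$, and $E\{B(t)\mid L\}=0$ if $w=w_0$. Integration by parts gives
$$D_t(\lambda,w)=\int_0^tw\,dN-Q_t(\lambda),\qquad Q_t(\lambda)=\int_0^tB(s)\,h_t(ds),\tag{A.3}$$
$$\mathcal L_n(\varphi)=J_n(\varphi)-\mathbb P_n\int_{[0,1]}U^\varphi\,dB,\qquad J_n(\varphi)=\sum_rp_r\varphi_r-\mathbb P_nU^\varphi(0).\tag{A.4}$$
Since $\partial_tQ_t=\lambda(t)\{B(t)-Q_t\}=\lambda(t)\int_{[0,t]}h_t\,dB$, the score for $\varphi_r$ is
$$\mathbb P_n(R_{t_r}-R_{t_{r-1}})=p_r-q_r-\int_{I_r}\mathbb P_n\Big\{\lambda^\varphi(t)\int_{[0,t]}h^\varphi_t\,dB\Big\}dt.\tag{A.5}$$

**Stability.** Call $\theta=(\hat\lambda(\cdot\mid\ell),v(\cdot,\ell))$ the *type* of a subject. All types lie in the set $\Theta$ of pairs $(\lambda,v)$ such that $\sup|\log\lambda|+\mathrm{TV}(\log\lambda)\le C$, $1\le v\le M$, and $v$ is $C$-Lipschitz. This set is compact in $L_2[0,1]\times C[0,1]$.

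For $\theta\in\Theta$ and a function $z\ge0$ with $\int z^2\le R$, consider
$$U'=\lambda(1-ze^{-vU})/v,\quad U(1)=0,\qquad \Lambda(t)=\int_0^t\lambda ze^{-vU},\qquad Z(t)=\int_0^tz .$$
Taking $z=e^{v\varphi}$ gives $(U^\varphi,\Lambda^\varphi)$. For two such systems,
$$\sup|U-\tilde U|+\sup|\Lambda-\tilde\Lambda|\le C_R\{\sup|Z-\tilde Z|+\mathrm{dist}(\theta,\tilde\theta)\}.\tag{A.6}$$
To see this, note that $U\ge-C$, so $|U'|\le C(1+z)$. Hence $g=\lambda e^{-vU}/v$ has variation at most $C_R$. Write
$$\int(gz-\tilde g\tilde z)=\int g\,d(Z-\tilde Z)+\int(g-\tilde g)\tilde z.$$
Integrate the first term by parts. Apply the Cauchy–Schwarz and Gronwall inequalities to the second. The same decomposition then bounds $\Lambda-\tilde\Lambda$.

## Appendix B

### Reduction to a concave problem

A ball in sectional variation norm lies in a multiple of the closed symmetric convex hull of a VC class. Its uniform $L_2$ entropy is therefore $O(\epsilon^{-\alpha})$ for some $\alpha<2$, and it is Donsker (van der Vaart and Wellner, 1996, Theorems 2.6.9 and 2.5.2). Lipschitz transformations and products of bounded Donsker classes are Donsker. Hence Assumptions 2 and 3 give, respectively,
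$$\mathbb P_n\sup_t|w-w_0|=O_P(n^{-\beta}),\qquad \mathbb P_n\int(\hat\lambda-\lambda_0)^2dt=o_P(1).\tag{B.1}$$
In particular, $\mathbb P_n\int_0^tw\,dN\to\psi_0(t)$ uniformly. Put $\eta=\{1-\psi_0(1)\}/3$. We work on the event $\sum p_r\le1-2\eta$, whose probability tends to one.

Let $\rho(\ell,\ell')=\sup_t\{|\log\hat\lambda(t\mid\ell)-\log\hat\lambda(t\mid\ell')|+|w(t,\ell)-w(t,\ell')|\}$.

**Lemma 2.** Under Assumptions 1 and 2, there are $\beta'>0$ and $e_n=O_P(n^{-\beta'})$ such that, for all $\varphi$ and $r$,
$$|\mathcal L_n(\varphi)-J_n(\varphi)|\le e_n(1+\bar\varphi),\qquad k\big|\mathbb P_n(R_{t_r}-R_{t_{r-1}})-(p_r-q_r)\big|\le e_ne^{C\bar\varphi}.\tag{B.2}$$

*Proof.* Consider functions $g(t,\ell)$ with $\sup|g|+\mathrm{TV}(g)\le1$ and $\sup_t|g(t,\ell)-g(t,\ell')|\le\rho(\ell,\ell')$. We first bound $\mathbb P_n\int g\,dB$ uniformly over these.

Assumption 1 gives $\rho(\ell,\ell')\le\sum_j|u_j(\ell_j)-u_j(\ell_j')|$ for nondecreasing functions $u_j$ bounded by $C$. These are multiples of the marginal distribution functions of the variation measures. So $[0,1]^d$ splits into at most $(Cm)^d$ boxes of $\rho$-diameter at most $1/m$. Replacing $L$ in $g$ by a fixed point of its box changes $\mathbb P_n\int g\,dB$ by at most $C/m$. After integration by parts, what remains is at most
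$$\sum_{\rm boxes}\sup_t\big|\mathbb P_nB(t)1\{L\in{\rm box}\}\big|=m^dO_P(n^{-1/2})+O_P(n^{-\beta}).$$
Here we used (B.1) to replace $w$ by $w_0$, and then the Donsker property over all $t$ and all boxes. Taking $m\asymp n^{1/(2d+2)}$ gives a polynomial rate.

Next, interpolate $(\log\hat\lambda,v)$ linearly between $\ell$ and $\ell'$, and denote the derivative along this path by a dot. Write $U(t)=\int_t^1H$, where $H=\hat\lambda(e^{vx}-1)/v$ and $x=\varphi-U$. Since $\partial_xH=\lambda^\varphi$,
$$\dot U(t)=\int_t^1\frac{S^\varphi(s)}{S^\varphi(t)}\dot H(s)\,ds,\qquad|\dot H|\le C\rho(\ell,\ell')\{1+(1+\bar\varphi)\lambda^\varphi\},$$
where $\dot H$ is taken at fixed $x$. As $\int_t^1S^\varphi\lambda^\varphi\le S^\varphi(t)$, the function $U^\varphi$ is $\rho$-Lipschitz with constant $C(1+\bar\varphi)$. Together with (A.1) and (A.4), this gives the first bound.

It follows that $\lambda^\varphi$ and $h_t^\varphi$ are bounded and $\rho$-Lipschitz, with constants $Ce^{C\bar\varphi}$. The second bound follows from (A.5), applied with $s\mapsto\lambda^\varphi(t)h_t^\varphi(s)1\{s\le t\}$ as the integrand. ∎

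**Lemma 3.** Suppose Assumptions 1 and 2 hold. With probability tending to one, $\mathcal L_n$ has a maximizer, every maximizer solves (1), and $J_n$ has a maximizer $\varphi^\circ$ with $q=p$. Writing $\lambda^\circ=\lambda^{\varphi^\circ}$, every maximum likelihood fit satisfies $\mathbb P_n\|F^*-F^\circ\|_{\rm TV}=o_P(1)$.

*Proof.* Let $a_r\ge0$ with $\sum a_r<1$. Apply (A.2) to the density equal to $ka_r$ on $I_r$. Since $-\int f\log S\le1$,
$$U^\varphi(0)\ge\sum_ra_r\varphi_r-\sum_ra_r\log^+(ka_r)-C.\tag{B.3}$$
Take $a=p$, adding $\eta$ at a largest coordinate of $\varphi$ if $\bar\varphi>0$. This gives $J_n(\varphi)\le C\log k-\eta\bar\varphi$. By (B.2), when $e_n<\eta/2$ the sets $\{J_n\ge-1\}$ and $\{\mathcal L_n\ge-1\}$ lie in the compact set $\{\bar\varphi\le C\log k\}$. Both functions vanish at $0$ and are continuous into $[-\infty,\infty)$. So both attain their maxima.

At a finite coordinate of a maximizer, the partial derivative is zero. At a coordinate equal to $-\infty$ we must have $p_r=0$. Then $q_r=0$, and $R_t$ is constant on $I_r$. This proves (1) for $\mathcal L_n$, and $q=p$ for $J_n$.

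For any bounded hazards with $\mathbb P_nF(I_r\mid L)=p_r$ for all $r$, identity (A.2) gives
$$J_n(\varphi)=\mathbb P_nK(\lambda\|\hat\lambda)-\mathbb P_nK(\lambda\|\lambda^\varphi).\tag{B.4}$$
Taking $\lambda=\lambda^\circ$, we get
$$\mathbb P_nK(\lambda^\circ\|\lambda^*)=J_n(\varphi^\circ)-J_n(\varphi^*)\le o_P(1)+Ce_n\log k=o_P(1).$$
Pinsker's inequality completes the proof. ∎

## Appendix C

### Grids with $k=O(n)$: proof of Theorem 1(a)

Suppose Assumptions 1–3 hold and $k/n\to\gamma<\infty$. We consider (3) with $v_0$ in place of $w_0$, keeping $X_t$ unchanged.

**Uniqueness.** Take two solutions, indexed by 1 and 2. As $U$ is bounded, $S_\gamma$ is bounded away from zero. The last equation of (3) then shows that $\delta=\log(y_1/y_2)$ is bounded for $x>0$, and that $y_1=y_2=0$ at $x=0$. Set $\delta=0$ there. The computation behind (A.2) gives, for each $\ell$,
$$\int\frac{S_1}{v_0}E\Big(\lambda_1\log\frac{\lambda_1}{\lambda_2}-\lambda_1+\lambda_2\Big)dt=\int E(S_1\lambda_1\delta)\,dt-(U_1-U_2)(0),$$
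where $\lambda_j$ and $\delta$ are evaluated at $(t,X_t)$. Add the same identity with the indices exchanged, and integrate over $\mu_0$. The right side is zero, by the last equation of (3). The left integrands are nonnegative, so $\lambda_1=\lambda_2$ almost everywhere. Hence $U_1=U_2$ and $y_1=y_2$ almost everywhere.

**When the solution is the truth.** If $\gamma=0$, then $U=0$ and $y(t,X_t)=1$ solve the system. If $v_0$ does not depend on $\ell$, then $U=0$ and $y^{v_0}=x/\psi_0'$ solve it. In both cases $\lambda_\gamma=\lambda_0$.

Conversely, let $\gamma>0$ and $\lambda_\gamma=\lambda_0$. Then $U=0$ and $E\,y(t,X_t)^{v_0(t,\ell)}=1$ almost everywhere. The variable $y(t,X_t)$ is non-degenerate, so $a\mapsto(Ey^a)^{1/a}$ is strictly increasing. Thus $v_0(t,L)$ is degenerate for almost every $t$, and by continuity for every $t$.

**The interval counts.** Let $\xi(t)=kp_r$ on $I_r$. The number $d_r$ of treated events in $I_r$ is binomial with mean at most $Cn/k$. So $E\exp(kd_r/n)\le C$. Since $\xi\le Mkd_r/n$, all moments of $\xi(t)$ are bounded, and $\max\xi=O_P(\log n)$. We claim that
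$$\int_0^1g(t,\xi(t))\,dt\to\int_0^1E\,g(t,X_t)\,dt\quad\text{in probability}\tag{C.1}$$
for bounded Lipschitz $g$. By uniform integrability it then also holds for $g=x^a$, $a>0$.

By (B.1) we may take $w=w_0$. Changing one observation changes the left side by at most $C/n$, so its variance tends to zero. For $t\in I_r$,
$$Ee^{-s\xi(t)}=\Big[1-\int_{I_r}E\big\{G_0f_0\,(1-e^{-skw_0/n})\big\}(u)\,du\Big]^n .$$
By Lebesgue's differentiation theorem this tends to $Ee^{-sX_t}$, for almost every $t$ and all rational $s>0$. So the mean converges too, which proves (C.1).

**Lemma 4.** If $\sum q_r\le1-\eta$ and $kq_r\le kp_r+1$ for all $r$, then $e^\varphi\le C'(1+\xi)$. Here $C'$ depends on the data only through an upper bound on $\int\xi^2$.

*Proof.* By (A.2) with $\lambda=\lambda^\varphi$, we have $\mathbb P_nU^\varphi(0)\le\sum q_r\varphi_r$. By (B.3) with $a=(1+\eta)q$, we have $\mathbb P_nU^\varphi(0)\ge(1+\eta)\sum q_r\varphi_r-C'$. Hence $\mathbb P_nU^\varphi(0)\le C'$, after enlarging $C'$.

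By Markov's inequality and (A.1), at least half of the subjects have $\sup U^\varphi\le C'$ and $S^\varphi(1)\ge1/C'$. These subjects alone give $kq_r\ge e^{\varphi_r}/C'$ whenever $\varphi_r\ge0$. ∎

**Lemma 5.** System (3) has a solution. If a random $\varphi$ satisfies $\max_rk|q_r-p_r|=o_P(1)$, then $\sup_t|\Lambda^\varphi-\Lambda_\gamma|$ tends to zero in probability in both $L_2(\mathbb P_n)$ and $L_2(\mu_0)$.

*Proof.* Such a $\varphi$ exists, namely $\varphi^\circ$. Every subsequence has a further subsequence along which the following hold almost surely:

- the hypothesis on $q$;
- (C.1), for a countable convergence-determining class and for all integer powers;
- convergence of the estimated types to the true types $(\lambda_0,v_0)$ in $L_2(\mathbb P_n)$ and $L_2(\mu_0)$;
- weak convergence of the empirical law of the types on $\Theta$.

Fix such an outcome. Let $\nu_n$ be the law of $(t,x,y)=(t,\xi(t),e^{\varphi(t)})$, with $t$ uniform on $[0,1]$. By Lemma 4, all its moments are bounded. Let $\nu$ be a weak limit point. Its $(t,x)$-marginal is the law of $(t,X_t)$.

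Along the corresponding subsequence, $\int_{s\le t}y^{v(s)}d\nu_n$ converges to $\int_{s\le t}y^{v(s)}d\nu$. By equicontinuity, the convergence is uniform in $t$ and in the type. By (A.6), $(U^\varphi,\Lambda^\varphi)$ converges uniformly on $[0,1]\times\Theta$ to the solution $(U,\Lambda)$ with $z(t)=E_\nu(y^{v(t)}\mid t)$. In particular, $U$ is bounded.

It remains to pass to the limit in the constraint. With $S=e^{-\Lambda}$, put
$$b_n(t,y)=\mathbb P_n\{S^\varphi\hat\lambda e^{-vU^\varphi}y^v\}(t),\qquad b(t,y)=E\{S\lambda_0e^{-v_0U}y^{v_0}\}(t).$$
Fix $y_0<\infty$. The integrand defining $b$ is a continuous map from $\Theta$ to the space $L_1([0,1];C[0,y_0])$. Hence $b_n\to b$ in that space, and so do the averages of $b_n$ over the intervals $I_r$. Now $kq_r=k\int_{I_r}b_n(t,e^{\varphi_r})\,dt$, and $kq_r-\xi\to0$ uniformly. By tightness,
$$\int\min\{1,|x-b(t,y)|\}\,d\nu_n\to0 .$$
Continuous functions are dense in the above space, and $\nu_n$ and $\nu$ have the same $t$-marginal. Therefore $x=b(t,y)$ holds $\nu$-almost surely.

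The map $b(t,\cdot)$ is an increasing bijection of $[0,\infty)$. So $y$ is a function of $(t,x)$ under $\nu$, and we have obtained a solution of (3). By uniqueness, all limit points $\nu$ coincide. Finally, (A.6) lets us replace the estimated types by the true ones. ∎

Theorem 1(a) follows by applying Lemma 5 to $\varphi^\circ$ and then using Lemma 3.

## Appendix D

### Grids with $k/n\to\infty$: proof of Theorem 1(b) and (c)

Here $v=w$. Put $\kappa=\log(k/n)\to\infty$. Since $0\le-\int f\log S\le1$, every bounded hazard satisfies
$$K(\lambda\|\hat\lambda)=\kappa\int Gf+\int Gf\log(nf/k)+O(1),\tag{D.1}$$
with a uniform remainder. By (B.4), $\lambda^\circ$ minimizes $\mathbb P_nK(\lambda\|\hat\lambda)$ among hazards with interval masses $p$.

Let $\alpha_n$ be the empirical law of $(L_i,G(\cdot,L_i))$. It lives on a fixed compact subset of $[0,1]^d\times C[0,1]$. By (B.1), it converges weakly, in probability, to the law of $(L,G_0(\cdot,L))$. Let $H_n$ be the law on $\mathbb T$ with density $kp_r$ on $I_r$. It converges to $\psi_0$.

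The cost $G(t)1\{t\le1\}$ is continuous in $(G,t)$. On compact spaces, the optimal cost is continuous under weak convergence of the marginals (Villani, 2009, Theorem 5.20). So the optimal cost $V_n$ between $\alpha_n$ and $H_n$ tends to the value $V$ of (5).

**Lower bound.** The density $f^\circ$ vanishes outside the intervals that contain events, and these have total length at most $n/k$. Also $f\log(nf/k)\ge-k/n$. So (D.1) gives
$$\mathbb P_nK(\lambda^\circ\|\hat\lambda)\ge\kappa\,\mathbb P_n\int Gf^\circ-C .$$

**Upper bound.** Fix $\epsilon>0$. Partition the possible functions $G(\cdot,\ell)$ into $m=m(\epsilon)$ cells of diameter at most $\epsilon$. Take an optimal coupling of $\alpha_n$ and $H_n$. Average its conditional laws within each cell, and then mix each with $H_n$, giving $H_n$ weight $\epsilon$.

The resulting hazards are bounded, have interval masses $p$, and have cost at most $V_n+C\epsilon$. On a cell of empirical mass $\omega_j$, their density is at most $kp_r/\omega_j$ on $I_r$. Hence
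$$\mathbb P_n\int f\log^+(nf/k)\le\sum_rp_r\log^+(np_r)+\sum_j\omega_j\log(1/\omega_j)\le n\sum_rp_r^2+\log m .$$
Since $p_r\le Md_r/n$, the mean of $n\sum p_r^2$ is at most $C(1+n/k)$. By minimality and (D.1),
$$\mathbb P_nK(\lambda^\circ\|\hat\lambda)\le\kappa(V_n+C\epsilon)+O_P(1).$$

**Conclusion.** Divide both bounds by $\kappa$. As $\epsilon$ is arbitrary, the coupling defined by $F^\circ$ has cost at most $V+o_P(1)$. Its marginals are $\alpha_n$ and $H_n$. By compactness, its distance from the set of optimal couplings tends to zero in probability. Lemma 3 transfers this to $F^*$. Projecting onto $(L,T)$ proves (b).

For (c), we show that the true joint law does not solve (5) when the weights are covariate dependent. Put $g(t,\ell)=G_0(t,\ell)-EG_0(t,L)$. Replace $f_0$ by $f_0-\epsilon g$, and adjust the mass at $\infty$ accordingly. For small $\epsilon$ this is a coupling with the same marginals, because $f_0$ and $S_0(1\mid\cdot)$ are bounded below. Its cost is smaller by $\epsilon\|g\|^2>0$.

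The set of solutions of (5) is closed, so consistency fails when $k/n\to\infty$. By (a), it fails when $k/n\to\gamma\in(0,\infty)$ and holds when $\gamma=0$. Passing to subsequences proves (c). ∎

## Appendix E

### Proof of Theorem 2

The first three steps apply to both choices of $v$.

**Existence.** Maximize $\mathcal L_n$ over $\{\bar\varphi\le\sqrt{\log n}\}$. Each score (A.5) is then zero, or nonnegative if its coordinate is at the upper limit. By (B.2), $kq_r\le kp_r+o_P(1)$ uniformly in $r$. Lemma 4 and $\max\xi=O_P(\log n)$ give $\bar\varphi\le\log\log n+O_P(1)$. So, with probability tending to one, the upper limit is not reached and (1) holds.

**Convergence.** For any moderate solution, (B.2) gives $\max_rk|q_r-p_r|=o_P(1)$. Lemma 5 gives (4). Lemma 4 gives $\int e^{(2M+4)\varphi}dt=O_P(1)$.

**Linear expansion.** Let $w=w_0$. By (1) and (A.3),
$$\hat\psi(t_r)-\mathbb P_nD_{t_r}(\lambda_\gamma,w_0)=-(\mathbb P_n-P_0)\{Q_{t_r}(\lambda^\varphi)-Q_{t_r}(\lambda_\gamma)\},$$
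because $P_0Q_t(\lambda)=0$ for every $\lambda$. For the same reason, $P_0D_t(\lambda_\gamma,w_0)=\psi_0(t)$. Integration by parts gives $|Q_t(\lambda)-Q_t(\tilde\lambda)|\le C\sup_s|\Lambda-\tilde\Lambda|(s\mid L)$. By Lemma 5, the function in braces therefore tends to zero in $L_2(P_0)$, uniformly in $r$.

For (6) it now suffices that the functions $Q_t(\lambda^\varphi)$ form a Donsker class, as $t$, $\hat\lambda$ and $\varphi$ vary subject to Assumption 1 and $\int e^{(2M+4)\varphi}\le R$. Since $|\partial_tQ_t|\le C\lambda(t)$, these functions are uniformly Hölder-$1/2$ in $t$, and so is $Q_t(\lambda_\gamma)$. By (A.6), they are Lipschitz in $\hat\lambda(\cdot\mid L)\in L_2[0,1]$ and in
$$Z^\varphi(t,\ell)=\int_0^te^{v_0(s,\ell)\varphi(s)}ds .$$
The uniform entropy for $\hat\lambda$ is $O(\epsilon^{-\alpha})$ with $\alpha<2$. We show that the entropy for $Z^\varphi$, in supremum norm, is $O(1/\epsilon)$.

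Take a smooth function $\chi$ equal to 1 on $[1,M]$ and supported in $(1/2,M+1)$. Expand $\chi(a)e^{ax}=\sum_jc_j(x)e_j(a)$ in a Fourier series on $[0,M+1]$. Uniformly in $x\in[-\infty,\infty)$,
$$|c_j(x)|\le C(1+|j|)^{-5}(1+e^{(M+2)x}).$$
The function $e_j(v_0(\cdot,\ell))$ has variation at most $C(1+|j|)$. Hence
$$\sup|Z^\varphi-Z^{\tilde\varphi}|\le C\sum_j(1+|j|)\sup_t\Big|\int_0^t\{c_j(\varphi)-c_j(\tilde\varphi)\}\,ds\Big| .$$
The primitives of the unit ball of $L_2[0,1]$ have supremum-norm entropy at most $C/\epsilon$ (Birman and Solomjak, 1967). Covering the $j$th primitive to accuracy $\epsilon(1+|j|)^{-3}$ thus costs entropy at most $C_R(1+|j|)^{-2}/\epsilon$. The sum over $j$ is $O(1/\epsilon)$. So the uniform entropy integral is finite, and (6) follows.

**Excess variance.** Put $W=D_t(\lambda_\gamma,w_0)-D_t(\lambda_0,w_0)$. By (A.3), $W$ has mean zero under every law with treatment and censoring mechanism $(\pi_0,\lambda_0^c)$. It is therefore orthogonal to all scores for the event hazard and the covariate law. The efficient influence function is such a score, so the excess variance is $P_0W^2$.

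Finally, $E\{B(s)\mid A,L\}=A/\pi_0(L)-1$. Hence
$$E(W\mid A,L)=\{A/\pi_0(L)-1\}\{S_\gamma(t\mid L)-S_0(t\mid L)\}.$$
Jensen's inequality gives (7). ∎

### Proof of Theorem 3

For $v_0=1$, Appendix C shows that the limiting hazard is $\lambda_0$. The second assertion therefore follows from the preceding proof.

For the first assertion, (2) with $v=1$ gives $f^\varphi=\hat fe^{\varphi-U^\varphi(0)}$ and $S^\varphi(1)=\hat S(1)e^{-U^\varphi(0)}$. Put
$$\hat p_r=\mathbb P_n\hat F(I_r\mid L),\qquad\tilde\varphi_r=\log(p_r/\hat p_r),\qquad\tilde f=\hat fe^{\tilde\varphi}.$$
The sequence $r\mapsto\hat F(I_r\mid\ell)/\hat p_r$ is bounded and has bounded variation, uniformly in $\ell$. Summation by parts and (B.1) give
$$\sup_{t,\ell}|\tilde F-\hat F|\le C\max_r\Big|\sum_{s\le r}(p_s-\hat p_s)\Big|+C/k=o_P(1).$$

So, with probability tending to one, $\tilde F$ is a law on $\mathbb T$ with bounded hazard $\tilde\lambda$. Its interval masses are exactly $p$. Moreover $e^{U^{\tilde\varphi}(0)}=\hat S(1)+\tilde F(1)\to1$, so $d\tilde F/dF^{\tilde\varphi}\to1$ uniformly. By (B.4),
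$$\mathbb P_nK(\lambda^\circ\|\lambda^{\tilde\varphi})=J_n(\varphi^\circ)-J_n(\tilde\varphi)\le\mathbb P_nK(\tilde\lambda\|\lambda^{\tilde\varphi})=o_P(1).$$
Pinsker's inequality and Lemma 3 give $\mathbb P_n\sup_t|F^*-\hat F|=o_P(1)$. The result follows from (B.1). ∎
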